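\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}

\title{A Short Proof of Finite-Sample Bounds for Fixed-$k$\\
Nearest Neighbor Density Functional Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bounds of Singh and P\'oczos for
bias-corrected $k$-nearest neighbor estimators of density functionals: the bias
is $O((k/n)^{\beta/D})$ for $\beta$-H\"older densities with $\beta\in(0,2]$, and
the variance is $O(1/n)$. Each bound comes from averaging inequalities that hold
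sample by sample. The proof needs no tail bound, truncation, splitting of the
domain, or covering by cones. It also handles the R\'enyi-type estimators, which
turn out to violate the identity assumed in the original analysis. The printed
variance constant and the printed boundary condition for $\beta>1$ need repair,
as we show by example, and we prove the repaired statements.
\end{abstract}

\section{Introduction}
Entropies and divergences are estimated from data in tasks such as testing
goodness of fit \cite{goria} and measuring dependence \cite{ksg}. Many of these
quantities have the form
\[F(P)=\E_{X\sim P}\left[f(p(X))\right],\]
or its analogue for two densities, where $f$ is known and the density $p$ of $P$
is not. A popular method applies $f$ to a $k$-nearest neighbor ($k$-NN) density
estimate with $k$ held fixed, and then removes the resulting bias by an explicit
correction. Table~\ref{tab} lists the standard examples.

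Singh and P\'oczos \cite{SP} bounded the bias and variance of these estimators,
obtaining mean squared error $O(n^{-2\beta/D}+n^{-1})$ from $n$ samples of a
$\beta$-H\"older density in $D$ dimensions. They prove two Chernoff bounds for
the radius of the $k$-NN ball, integrate them into a general expectation bound,
and estimate the incomplete Gamma functions that result. The {\bf aim of this
paper} is to reach their conclusions without any of those steps. We bound the
relevant quantities pointwise in terms of the \emph{probability mass} of the
ball, whose law does not depend on $p$. The bias bound then needs only the second
moment of a Beta variable, and the variance bound needs only its density and a
count of edges in the $k$-NN graph.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Functional & $f$ & Corrected function $g=\B\circ f$ & Reference\\
\midrule
Shannon entropy & $\log z$ & $f-\E\log\frac{k}{nU}$ & \cite{KL,goria}\\[2pt]
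R\'enyi-$\alpha$ entropy & $z^a$, \ $a<k$
  & $f\big/\E\big[(\frac{k}{nU})^a\big]$ & \cite{LPS}\\[2pt]
KL divergence & $\log(w/z)$ & $f-\E\log\frac VU=f+\frac1n$ & \cite{WKV}\\[2pt]
$\alpha$-divergence & $(w/z)^a$, \ $|a|<k$
  & $f\big/\E\big[(\frac VU)^a\big]$ & \cite{PS}\\
\bottomrule
\end{tabular}
\caption{Bias corrections. Here $a=\alpha-1$, and $U\sim\mathrm{Beta}(k,n-k)$ and
$V\sim\mathrm{Beta}(k,n+1-k)$ are independent. The constants are often replaced
by their limits as $n\to\infty$. This changes $g$ by a term $O(1/n)$ or a factor
$1+O(1/n)$, and does not affect the rate of the mean squared error.}
\label{tab}
\end{table}

\section{Problem statement and notation}
Let $\X=[0,1]^D$, with interior $\X^\circ$, and let $\mu$ be Lebesgue measure on
$\R^D$. We observe IID samples $X_1,\dots,X_n$ from a distribution $P$ whose
density $p$ is zero outside $\X$, and we fix an integer $1\le k<n$. To estimate
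$F(P,Q)=\E_{X\sim P}[f(p(X),q(X))]$, we also observe an independent IID sample
$Y_1,\dots,Y_n$ from a distribution $Q$ on $\X$ with density $q$.

Distances are measured in an arbitrary norm $\|\cdot\|$, scaled so that the open
ball $B(x,t)$ has volume $t^D$.\footnote{The scaling does not change the
estimator, and it is tacit in the appendix of \cite{SP}. If the H\"older constant
$L$ is instead measured in a norm whose unit ball has volume $c$, replace $L$ by
$c^{-\beta/D}L$ below. This factor appears in inequality (8) of \cite{SP}.}
Let $\rho$ be the diameter of $\X$, and let
\[p_t(x):=P(B(x,t))/t^D\]
be the average of $p$ over $B(x,t)$.

For $1\le j<n$, let $\e_j(X_i)$ be the $j$-th smallest distance from $X_i$ to the
other $n-1$ samples. We write $\e_j(x)$ for $\e_j(X_1)$ conditioned on $X_1=x$,
and define the \emph{mass}
\[U_j:=P(B(x,\e_j(x))),\qquad U:=U_k.\]
Spheres have measure zero, so almost surely the distances from any sample to the
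others are positive and distinct.

\section{Estimator}
\subsection{$k$-NN density estimation}
The $k$-NN density estimate is $\hat p(x)=k/(n\e_k^D(x))$. We compare it with the
true average $\bar p(x):=p_{\e_k(x)}(x)$ over the same ball. Since mass is volume
times average density,
\begin{equation}
U_j=\e_j^D(x)\,p_{\e_j(x)}(x),
\qquad\text{and in particular}\qquad
\hat p(x)=\frac{k}{nU}\,\bar p(x).
\label{eq:mass}
\end{equation}
Using $Q$ and the $n$ points $Y_1,\dots,Y_n$, define $\hat q(x)$, $\bar q(x)$ and
the mass $V$ in the same way.

\subsection{Fixed-$k$ functional estimators}
Given a correction $\B$, which may depend on $n$ and $k$ but not on $p$, put
$g=\B\circ f$ and
\[\hat F_\B(P)=\frac1n\sum_{i=1}^n g(\hat p(X_i)),\qquad
\hat F_\B(P,Q)=\frac1n\sum_{i=1}^n g(\hat p(X_i),\hat q(X_i)).\]
The standing assumption of \cite{SP} is that, for $x\in\X^\circ$,
\begin{equation}
\E\,g(\hat p(x))=\E\,f(\bar p(x)),
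\qquad\text{respectively}\qquad
\E\,g(\hat p(x),\hat q(x))=\E\,f(\bar p(x),\bar q(x)).
\label{eq:corr}
\end{equation}
It is understood that the summands have finite mean, so that the bias is defined.
By \eqref{eq:mass} and Lemma~\ref{lem:mass} below, the two logarithmic rows of
Table~\ref{tab} satisfy \eqref{eq:corr}. The two power rows satisfy a weighted
version, which we treat in Corollary~\ref{cor:power}.

\section{Related work}
\subsection{Estimating information theoretic functionals}
Alternatives to fixed-$k$ estimators include von Mises corrections of kernel
estimates \cite{KKPW} and weighted $k$-NN estimators with growing $k$, which are
asymptotically efficient under suitable conditions \cite{BSY,BS}. If the density
may approach zero without restriction, the minimax rate for entropy can be slower
than the rate considered here \cite{HJWW,JGH}. Thus some integrability condition,
like the one in Theorem~\ref{thm:bias}, is unavoidable.

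\subsection{Prior analysis of fixed-$k$ estimators}
{\bf Bias:} The Chernoff method of \cite{SP} first appeared in \cite{SP0}. Gao et
al.\ \cite{GOV} and Ryu et al.\ \cite{Ryu} instead truncate the estimator and
compare the law of the normalized ball volume with its Gamma limit. Closer to our
proof are those that use the Beta law of the mass \cite[Section~1.2]{BD}. For
Shannon entropy, the factorization \eqref{eq:mass} is used in
\cite{BD,JGH,ZL,DG}. To obtain rates, Jiao et al.\ \cite{JGH} then split into
cases by radius and density and apply a maximal inequality, while Zhao and Lai
\cite{ZL} truncate and split the domain. Berrett and Samworth \cite{BS} combine
Beta moments with a splitting of the domain and Taylor expansions. Moments of the
mass are also used in $k$-NN regression \cite[Lemma~8]{ZL2}. These works have
different, and sometimes weaker, hypotheses than \cite{SP}, and we do not reprove
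their results. Our observation is that, under the hypotheses of \cite{SP}, the
single pointwise inequality \eqref{eq:path} suffices, for every $x$, every $n$
and every row of Table~\ref{tab}.

{\bf Variance:} We keep the strategy of Biau and Devroye \cite[Chapter~7]{BD},
also followed in \cite{SP,JGH,Ryu,ZL}, which combines the Efron--Stein inequality
\cite{ES} with a degree bound for the $k$-NN graph (see also \cite{Evans}). We
shorten each of its steps. We delete a sample, as in \cite{DG}, so no resampling
is needed. We sum over the deleted sample before taking expectations, so counting
edges replaces the argument that neighbor ranks are independent of neighbor
distances. The second moments come directly from \eqref{eq:mass}. Finally, the
degree bound, usually proved with Stone's covering by cones \cite{Stone}, follows
from a comparison of volumes. This last step adapts Hadwiger's bound on kissing
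numbers \cite{Had}; the link between kissing numbers and $k$-NN degrees appears
in \cite{MTTV}.

\section{Discussion of assumptions}
\label{sec:assumptions}
Both theorems use the local bounds of \cite{SP}:
\begin{itemize}
\item[{\bf(A1)}] $p$ is continuous on $\X$ and positive on $\X^\circ$. The
measurable function $p_*$ and the constant $p^*$ satisfy
$0<p_*(x)\le p_t(x)\le p^*$ for all $x\in\X^\circ$ and $t\in(0,\rho]$.
\end{itemize}
Such bounds always exist. One can take $p^*=\max p$ and $p_*(x)=\inf_t p_t(x)$,
because $t\mapsto p_t(x)$ extends to a positive continuous function on $[0,\rho]$
with value $p(x)$ at $0$. Letting $t\to0$ also shows that
$p_*(x)\le p(x)\le p^*$.

The bias bound also uses H\"older continuity, in the following form:
\begin{itemize}
\item[{\bf(A2)}] For some $\beta\in(0,2]$ and each $x\in\X^\circ$, there is a
linear map $\ell_x$ such that
$|p(y)-p(x)-\ell_x(y-x)|\le L\|y-x\|^\beta$ for all $y\in\R^D$.
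\end{itemize}
Our statements differ from the printed ones in two respects.
Appendix~\ref{app:printed} shows that in both the printed version is false.

{\bf The boundary:} In \cite{SP}, $p$ is $\beta$-H\"older on $\X$ and vanishes on
$\partial\X$. For $\beta\le1$, this gives (A2) with $\ell_x=0$. For $\beta>1$,
the gradient must vanish on $\partial\X$ too. That condition is explicit in the
companion paper \cite[Corollary~13]{SP0}, and is needed by the proof in
\cite{SP}.

{\bf The variance constant:} The constant in \cite[Theorem~7]{SP} is built from
\[C_{f,p}:=\E\big[g^2(p_*(X))\big]\qquad\text{and}\qquad
\int_0^\infty e^{-y}y^kf(y)\,dy.\]
It can be negative, and it can be finite when the variance is infinite. We
replace it by a Gamma integral of $g^2$. This loses none of the estimators
admitted by \cite{SP}. For one density, the identity \eqref{eq:corr} singles out
the Shannon estimator, up to an affine map (Appendix~\ref{app:printed}). For that
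estimator, and for every R\'enyi estimator whose variance is finite, we obtain the
rate $O(1/n)$ from the original hypothesis $C_{f,p}<\infty$ alone.

\section{Preliminary lemmas}
We need one probabilistic fact and one geometric fact. Both are classical in
substance. All proofs are in the appendix.

\begin{lemma}[\textbf{Mass of the $k$-NN Ball}]
\label{lem:mass}
For every $x$ and $1\le j<n$, we have $U_j\sim\mathrm{Beta}(j,n-j)$. Consequently,
\begin{enumerate}
\item $\E U^s\le(1+s)(k/n)^s$ for $s\in(0,2]$;
\item the density of $nU_j$ at $y>0$ is at most $28\,y^{j-1}e^{-y}$.
\end{enumerate}
\end{lemma}

For distinct points $x_1,\dots,x_n$ and $i\ne j$, write $i\to j$ if fewer than
$k$ points other than $x_i$ are strictly closer to $x_i$ than $x_j$ is. Let
$N_{k,D}$ be the supremum of $\#\{i:i\to j\}$ over all finite configurations and
all $j$.

\begin{lemma}[\textbf{Degree Bound}]
\label{lem:degree}
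For every norm on $\R^D$, $N_{k,D}\le k3^D$.
\end{lemma}

\section{Main results}
We begin with the bias bound \cite[Theorem~5]{SP}, with its original constant and
its extension to divergences.

\begin{theorem}[\textbf{Bias Bound}]
\label{thm:bias}
Assume (A1), (A2) and \eqref{eq:corr}. Let $f$ be differentiable, let
$M_p(x)$ be the supremum of $|f'|$ on $[p_*(x),p^*]$, and suppose that
\[C_f:=\E_{X\sim P}\left[\frac{M_p(X)}{p_*(X)^{\beta/D}}\right]<\infty.
\qquad\text{Then}\qquad
\big|\E\hat F_\B(P)-F(P)\big|\le C_fL\left(\frac kn\right)^{\beta/D}.\]
The same bound holds for $\hat F_\B(P,Q)$ if $q$ also satisfies (A1) and (A2) and
\[C_f:=\E_{X\sim P}\left[\frac{M_p(X)}{p_*(X)^{\beta/D}}
+\frac{M_q(X)}{q_*(X)^{\beta/D}}\right]<\infty,\]
where now $M_p(x)$ and $M_q(x)$ are the suprema of $|\partial_1f|$ and
$|\partial_2f|$ on $[p_*(x),p^*]\times[q_*(x),q^*]$.
\end{theorem}

\begin{corollary}[\textbf{Power Functionals}]
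\label{cor:power}
For the two power rows of Table~\ref{tab}, Theorem~\ref{thm:bias} holds without
\eqref{eq:corr}, with $k+1+|a|$ in place of $k$ in the bound.
\end{corollary}

Next is the variance bound, the repaired form of \cite[Theorem~7]{SP}. Like that
theorem, it concerns a single density. It requires neither (A2) nor
differentiability of $g$.

\begin{theorem}[\textbf{Variance Bound}]
\label{thm:var}
Assume (A1), let $g=\B\circ f$ be monotone, and suppose that
\[C_g:=\int_0^\infty e^{-y}\big(y^{k-1}+y^k\big)
\left(\E_{X\sim P}\left[g^2\Big(\frac{kp_*(X)}y\Big)\right]
+g^2\Big(\frac{kp^*}y\Big)\right)dy<\infty.\]
Then, for $C_V:=28(1+N_{k,D})(1+2k)C_g$,
\[\Var\big[\hat F_\B(P)\big]\le\frac{C_V}n.\]
For Shannon entropy, and for R\'enyi entropy with $2a<k$, the condition
$C_{f,p}<\infty$ implies that $C_g$ is finite and bounded in $n$.
\end{theorem}

\section{Conclusions and discussion}
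Adding the squared bias to the variance gives the main conclusion of \cite{SP}.

\begin{corollary}[\textbf{MSE Bound}]
If the hypotheses of Theorems~\ref{thm:bias} and~\ref{thm:var} both hold, then
\[\E\left[\big(\hat F_\B(P)-F(P)\big)^2\right]
\le C_f^2L^2\left(\frac kn\right)^{2\beta/D}+\frac{C_V}n.\]
For R\'enyi entropy, drop \eqref{eq:corr} and replace $k$ by $k+1+|a|$ in the
first term.
\end{corollary}

{\bf Choice of $k$:} For Shannon entropy, every fixed $k$ gives the rate
$O(n^{-2\beta/D}+n^{-1})$. For R\'enyi entropy, one must take $k>2(\alpha-1)$,
since otherwise the estimator has infinite second moment for every $n$
(Appendix~\ref{app:printed}). We have not tried to optimize the dependence of
$C_V$ on $k$.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{BS} T.~B. Berrett and R.~J. Samworth. Efficient two-sample functional
estimation and the super-oracle phenomenon. arXiv:1904.09347.
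\bibitem{BSY} T.~B. Berrett, R.~J. Samworth, and M.~Yuan. Efficient multivariate
entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.},
47:288--318, 2019.
\bibitem{BD} G.~Biau and L.~Devroye. \emph{Lectures on the Nearest Neighbor
Method}. Springer, 2015.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{DG} L.~Devroye and L.~Gy\"orfi. On the consistency of the
Kozachenko--Leonenko entropy estimate. arXiv:2102.12952.
\bibitem{ES} B.~Efron and C.~Stein. The jackknife estimate of variance.
\emph{Ann. Statist.}, 9:586--596, 1981.
\bibitem{Evans} D.~Evans. A law of large numbers for nearest neighbour
statistics. \emph{Proc. R. Soc. A}, 464:3175--3192, 2008.
\bibitem{GOV} W.~Gao, S.~Oh, and P.~Viswanath. Demystifying fixed $k$-nearest
neighbor information estimators. arXiv:1604.03006.
\bibitem{goria} M.~N. Goria, N.~N. Leonenko, V.~V. Mergel, and P.~L. Novi
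Inverardi. A new class of random vector entropy estimators and its applications
in testing statistical hypotheses. \emph{J. Nonparametr. Stat.}, 17:277--297,
2005.
\bibitem{Had} H.~Hadwiger. \"Uber Treffanzahlen bei translationsgleichen
Eik\"orpern. \emph{Arch. Math.}, 8:212--213, 1957.
\bibitem{HJWW} Y.~Han, J.~Jiao, T.~Weissman, and Y.~Wu. Optimal rates of entropy
estimation over Lipschitz balls. \emph{Ann. Statist.}, 48:3228--3250, 2020.
\bibitem{JGH} J.~Jiao, W.~Gao, and Y.~Han. The nearest neighbor information
estimator is adaptively near minimax rate-optimal. \emph{NeurIPS}, 2018.
arXiv:1711.08824.
\bibitem{KL} L.~F. Kozachenko and N.~N. Leonenko. Sample estimate of the entropy
of a random vector. \emph{Probl. Inf. Transm.}, 23:95--101, 1987.
\bibitem{ksg} A.~Kraskov, H.~St\"ogbauer, and P.~Grassberger. Estimating mutual
information. \emph{Phys. Rev. E}, 69:066138, 2004.
\bibitem{KKPW} A.~Krishnamurthy, K.~Kandasamy, B.~P\'oczos, and L.~Wasserman.
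Nonparametric estimation of R\'enyi divergence and friends. \emph{ICML}, 2014.
\bibitem{LPS} N.~Leonenko, L.~Pronzato, and V.~Savani. A class of R\'enyi
information estimators for multidimensional densities. \emph{Ann. Statist.},
36:2153--2182, 2008.
\bibitem{MTTV} G.~L. Miller, S.-H. Teng, W.~Thurston, and S.~A. Vavasis.
Separators for sphere-packings and nearest neighbor graphs. \emph{J. ACM},
44:1--29, 1997.
\bibitem{PS} B.~P\'oczos and J.~Schneider. On the estimation of
$\alpha$-divergences. \emph{AISTATS}, 2011.
\bibitem{Ryu} J.~J. Ryu, S.~Ganguly, Y.-H. Kim, Y.-K. Noh, and D.~D. Lee. Nearest
neighbor density functional estimation from inverse Laplace transform.
arXiv:1805.08342.
\bibitem{SP0} S.~Singh and B.~P\'oczos. Analysis of $k$-nearest neighbor
distances with application to entropy estimation. arXiv:1603.08578.
\bibitem{SP} S.~Singh and B.~P\'oczos. Finite-sample analysis of fixed-$k$
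nearest neighbor density functional estimators. \emph{NIPS}, 2016.
arXiv:1606.01554.
\bibitem{Stone} C.~J. Stone. Consistent nonparametric regression. \emph{Ann.
Statist.}, 5:595--620, 1977.
\bibitem{WKV} Q.~Wang, S.~R. Kulkarni, and S.~Verd\'u. Divergence estimation for
multidimensional densities via $k$-nearest-neighbor distances. \emph{IEEE Trans.
Inf. Theory}, 55:2392--2405, 2009.
\bibitem{ZL} P.~Zhao and L.~Lai. Analysis of KNN information estimators for
smooth distributions. arXiv:1810.11571.
\bibitem{ZL2} P.~Zhao and L.~Lai. Minimax rate optimal adaptive nearest neighbor
classification and regression. arXiv:1910.10513.
\end{thebibliography}
}

\appendix

\section{A More General Setting}
The appendix of \cite{SP} allows a metric measure space with
$\mu(B(x,t))\ge\mu_*t^D$. The proofs below carry over, with $\mu(B(x,t))$ in
place of $t^D$ in the definitions of $p_t$ and $\hat p$.

For the bias, smoothness enters only through an inequality
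$|p_t(x)-p(x)|\le L't^\beta$, which for $\beta\le1$ follows from H\"older
continuity with $L'=L$. With $s=\beta/D$, Appendix~\ref{app:bias} bounds the bias
by $C_fL'\mu_*^{-s}\,\E U^s$. Ties do no harm. Generate each distance from $x$ as
$R(\xi)$, where $R$ is its quantile function and $\xi$ is uniform. Since balls
are open, $P(B(x,R(\xi)))\le\xi$, so $U$ is at most a $\mathrm{Beta}(k,n-k)$
variable. Comparing with the $\lceil s\rceil$-th moment of that variable gives
$\E U^s\le((k+s)/n)^s$ for every $s>0$.

The variance proof is unchanged whenever spheres are $P$-null and the constant
$N_{k,D}$ of the space is finite.

\section{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:mass}]
The map $t\mapsto P(B(x,t))$ is the continuous distribution function of
$\|X_i-x\|$. Hence $U_j$ is the $j$-th smallest of $n-1$ independent uniform
variables, and so has law $\mathrm{Beta}(j,n-j)$. In particular,
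$\E U^2=\frac{k(k+1)}{n(n+1)}\le2(k/n)^2$. By Jensen's inequality,
$\E U^s\le2^{s/2}(k/n)^s\le(1+s)(k/n)^s$. The density of $nU_j$ at $y\in(0,n)$ is
\[\frac{(n-1)\cdots(n-j)}{n^j}\,\frac{y^{j-1}}{(j-1)!}
\Big(1-\frac yn\Big)^{n-j-1}\le\frac{e^{j+1}}{(j-1)!}\,y^{j-1}e^{-y},\]
and $\max_je^{j+1}/(j-1)!=e^4/2<28$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Translate $x_j$ to $0$, and let $u_i=x_i/\|x_i\|$ for each $i\to j$. Each ball
$B(u_i,\frac12)$ lies in $B(0,\frac32)$ and fills a fraction $3^{-D}$ of it. If
there are more than $k3^D$ such balls, then some $k+1$ of them share a point.
Among their indices, choose $i$ with $\|x_i\|$ largest. Each of the other $k$
indices $l$ has $\|u_i-u_l\|<1$, so
\[\|x_i-x_l\|\le\big(\|x_i\|-\|x_l\|\big)+\|x_l\|\,\|u_i-u_l\|<\|x_i\|.\]
This contradicts $i\to j$.
\end{proof}

\section{Proof of Bias Bound}
\label{app:bias}
\begin{proof}[Proof of Theorem~\ref{thm:bias}]
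Put $s=\beta/D\in(0,2]$ and fix $x\in\X^\circ$. Average (A2) over $B(x,t)$. The
linear term cancels by symmetry, leaving $|p_t(x)-p(x)|\le Lt^\beta/(1+s)$. Both
$p(x)$ and $\bar p(x)$ lie in $[p_*(x),p^*]$, and \eqref{eq:mass} gives
$\e_k^D(x)\le U/p_*(x)$. By the mean value theorem,
\begin{equation}
\big|f(\bar p(x))-f(p(x))\big|
\le L\,\frac{M_p(x)}{p_*(x)^s}\,\frac{U^s}{1+s}.
\label{eq:path}
\end{equation}
Taking expectations and using \eqref{eq:corr} and Lemma~\ref{lem:mass},
\[\big|\E\,g(\hat p(x))-f(p(x))\big|
\le L\,\frac{M_p(x)}{p_*(x)^s}\left(\frac kn\right)^s.\]
Now integrate over $x\sim P$.\footnote{On $[p_*(x),p^*]$ we have
$|f|\le|f(p^*)|+p^*M_p(x)$, and $\E M_p(X)\le(p^*)^sC_f$. So $F(P)$ is finite,
and by \eqref{eq:mass} the summands in Table~\ref{tab} have finite mean. The same
holds for two densities.}

For two densities, change the arguments of $f$ one at a time. This adds the term
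$LM_q(x)q_*(x)^{-s}V^s/(1+s)$ to the right side of \eqref{eq:path}, and
Lemma~\ref{lem:mass} applies to $V$ with $n+1$ in place of $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Let $W=U^{-a}/\E U^{-a}$. By \eqref{eq:mass}, $g(\hat p(x))=Wf(\bar p(x))$. Since
$\E W=1$,
\[\E\,g(\hat p(x))-f(p(x))=\E\big[W\big(f(\bar p(x))-f(p(x))\big)\big].\]
So we multiply \eqref{eq:path} by $W$ before averaging. Weighting by $W$ turns
the law of $U$ into $\mathrm{Beta}(k-a,n-k)$, and Jensen's inequality gives
\[\E[WU^s]\le\left(\frac{(k-a)(k-a+1)}{(n-a)(n-a+1)}\right)^{s/2}
\le\left(\frac{k+1+|a|}n\right)^s.\]
For the $\alpha$-divergence, take $W=(V/U)^a/\E[(V/U)^a]$. By independence, this
weight gives $U$ the same law as above and gives $V$ the law
$\mathrm{Beta}(k+a,n+1-k)$. Hence $\E[WV^s]$ obeys the same final bound.
\end{proof}

\section{Proof of Variance Bound}
We use the Efron--Stein inequality in the following form
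\cite[Theorem~3.1]{BLM}. If $S,S_1,\dots,S_n$ are square-integrable functions of
independent $X_1,\dots,X_n$, and $S_j$ does not involve $X_j$, then
\begin{equation}
\Var[S]\le\E\sum_{j=1}^n(S-S_j)^2.
\label{eq:ES}
\end{equation}
To recall why, let $\E_j$ integrate out $X_j$. The variables
$\E[S-\E_jS\mid X_1,\dots,X_j]$ are orthogonal and sum to $S-\E S$, and the
$j$-th has second moment at most $\E(S-\E_jS)^2\le\E(S-S_j)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Suppose first that $n\ge k+2$, and put
\[H_i=g\Big(\frac k{n\e_k^D(X_i)}\Big),\qquad
H_i'=g\Big(\frac k{n\e_{k+1}^D(X_i)}\Big),\qquad
S=\sum_{i=1}^nH_i=n\hat F_\B(P).\]
By \eqref{eq:mass}, (A1) and the monotonicity of $g$,
\[g^2\Big(\frac k{n\e_j^D(x)}\Big)
\le g^2\Big(\frac{kp_*(x)}{nU_j}\Big)+g^2\Big(\frac{kp^*}{nU_j}\Big).\]
Lemma~\ref{lem:mass} with $j=k$ and $j=k+1$ therefore gives
$\E[H_i^2+H_i'^2]\le28C_g$.

Let $S_j$ be the sum $S$ recomputed after deleting $X_j$, keeping $g$ and the
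factor $k/n$ as they are. The deletion removes $H_j$, turns $H_i$ into $H_i'$
when $i\to j$, and changes nothing else. Thus
\[S-S_j=H_j+\sum_{i:\,i\to j}(H_i-H_i').\]
The right side has at most $1+N_{k,D}$ terms. Apply Cauchy--Schwarz and sum over
$j$. Each $i$ has exactly $k$ indices $j$ with $i\to j$, so
\begin{align*}
\sum_j(S-S_j)^2
&\le(1+N_{k,D})\sum_i\big(H_i^2+k(H_i-H_i')^2\big)\\
&\le(1+N_{k,D})(1+2k)\sum_i\big(H_i^2+H_i'^2\big).
\end{align*}
By \eqref{eq:ES}, $\Var[S]\le nC_V$, as required. If $n=k+1$, then simply
$\Var[S/n]\le\E H_1^2\le28C_g\le C_V/n$.

For the last assertion, we have $g(kz/y)=g(z)+\log(k/y)$ for Shannon entropy and
$g(kz/y)=(k/y)^ag(z)$ for R\'enyi entropy. Given $2a<k$ in the second case, it
follows that $C_g\le c\,(1+C_{f,p}+g^2(p^*))$, where $c$ depends only on $k$ and
$a$. This is bounded in $n$ because the correction constants converge.
\end{proof}

\section{Remarks on the Printed Statements}
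\label{app:printed}
This appendix supports the claims of Section~\ref{sec:assumptions}. None of the
proofs above uses it.

\medskip\noindent
{\bf For one density, \eqref{eq:corr} characterizes the logarithm.}
Let $f$ and $g$ be differentiable. Suppose that \eqref{eq:corr} holds, with finite
expectations, for every $x\in\X^\circ$ and every smooth density that is positive
exactly on $\X^\circ$. Put $\Phi(u,v)=g(k/(nv))-f(u/v)$. Let $b$ be the
$\mathrm{Beta}(k,n-k)$ density, and let $v_p(u)$ be the volume of the ball about
$x$ with mass $u$. Then \eqref{eq:corr} says that
$\int_0^1b(u)\Phi(u,v_p(u))\,du=0$.

Fix $0<u_0<u_1<1$ and $0<v_0<v_1<\rho^D$. Take $x$ so close to a corner that the
closed ball of volume $v_1$ about $x$ does not cover $\X$, and choose $p$ with
$v_p(u_0)=v_0$ and $v_p(u_1)=v_1$. Move more and more of the mass in the shell
between these two balls toward its inner sphere, keeping $p$ smooth, positive on
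$\X^\circ$, and unchanged off the shell. Then $v_p$ tends to $v_0$ on $(u_0,u_1)$
and is unchanged elsewhere. Moving the mass toward the outer sphere gives the
limit $v_1$ instead. By bounded convergence,
\[\int_{u_0}^{u_1}b(u)\big(\Phi(u,v_0)-\Phi(u,v_1)\big)\,du=0.\]
Since $u_0$ and $u_1$ are arbitrary, $\Phi$ does not depend on $v$.
Differentiating in $v$ gives
$\frac uvf'(\frac uv)=\frac k{nv}g'(\frac k{nv})$ for all $u\in(0,1)$ and
$v\in(0,\rho^D)$. Hence $zf'(z)$ is a constant, and $zg'(z)$ is the same constant
on the range of $\hat p$. The additive constant in $g$ is then fixed by
\eqref{eq:corr}. So the estimator is an affine function of the Shannon estimator.

\medskip\noindent
{\bf The printed variance bound.}
The bound in \cite[Theorem~7]{SP} is a positive multiple of
$C_{f,p}+\int_0^\infty e^{-y}y^kf(y)\,dy$. For $f=-\lambda\log$, the first term
is $O(\lambda^2)$ and the second is $-\lambda\Gamma'(k+1)$, where
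$\Gamma'(k+1)>0$. The bound is therefore negative for small $\lambda>0$.

Taking absolute values would not rescue the R\'enyi case. For $f(z)=z^a$ with
$k/2\le a<k$, both terms are finite. But the summands of the estimator are
positive, and by \eqref{eq:mass} the first is at least a constant times
$(p_*(X_1)/U)^a$. Since $\E U^{-2a}=\infty$, the variance is infinite.

\medskip\noindent
{\bf The boundary condition for $\beta>1$.}
Take $D=3$, $\beta=2$, $f=\log$, and $p(x)=\prod_{i=1}^36x_i(1-x_i)$ on $\X$.
This density is smooth on $\X$ and vanishes on $\partial\X$. We show that
$C_f<\infty$ but the bias is not $O(n^{-2/3})$. Below, $c$ and $C$ are positive
constants that may change from use to use.

For $t\le\rho$, put $\lambda=t/(2\rho)$. Since $p^{1/3}$ is concave on $\X$, we
have $p\ge p(x)/8$ on $x+\lambda(\X-x)\subset B(x,t)$. So we may take $p_*=cp$,
and then $C_f=C\int_\X p^{-2/3}\,d\mu<\infty$.

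Taylor's theorem gives $p(y)\ge p(x)+\nabla p(x)\cdot(y-x)-C\|y-x\|^2$ for
$y\in\X$. This extends to all $y\in\R^D$: along a ray from $x$, the right side is
concave, starts positive, and is nonpositive where the ray leaves $\X$. The proof
of Theorem~\ref{thm:bias} thus shows that the negative part of
$\log(\bar p(X_1)/p(X_1))$ has mean $O(n^{-2/3})$.

For the positive part, let $h=n^{-1/4}$. Consider points $x$ with
$x_2,x_3\in[\frac14,\frac34]$ and $x_1<\eta h$, where $\eta$ is a small constant.
Since $P(B(x,h))\le C/n$, we have $\e_k(x)\ge h$ with probability at least $c$
for large $n$. Integrating $p$ over $x+\lambda([\frac14,\frac34]^3-x)$ gives
$p_t(x)\ge ct$. On that event, therefore, $\bar p(x)\ge ch\ge2p(x)$. These points
have $P$-mass at least $ch^2$, so the bias is at least $cn^{-1/2}-Cn^{-2/3}$.

\end{document}
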